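# Lower Bounds for Rounding the Knapsack Cover Relaxation of Generalized Caching

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the linear program with knapsack cover inequalities on which Bansal, Buchbinder and Naor base their algorithms for generalized caching. Its integrality gap was known to lie between 2 and 4. We show that in the general model, where both sizes and costs may vary, the gap is at least $9/4-o(1)$ as the cache size $k$ grows. The bound $9/4$ also holds for the knapsack cover relaxations of unit-cost unsplittable flow cover on a path and of min-sum single-machine scheduling. We then show that, in the general model and for large $k$, every online rounding procedure that accepts all feasible fractional solutions loses a factor of more than $2.6$. Consequently, multiplying a fractional competitive ratio by the loss of such a procedure cannot give a guarantee below $2.6\,H_{\lfloor k\rfloor}$.

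## 1 Introduction

In generalized caching, every page $p$ has a size $w_p\in[1,k]$ and a cost $c_p\ge 1$. Requests arrive one at a time. The requested page must be placed in a cache of capacity $k$, and loading it costs $c_p$. The *general model* allows arbitrary sizes and costs. The *bit model* has $c_p=w_p$, and the *fault model* has $c_p=1$.

Bansal, Buchbinder and Naor [2] solve the problem in two steps. They first maintain a fractional solution to a linear program strengthened with knapsack cover (KC) inequalities, and then round this solution online. For a single knapsack, rounding a solution of the KC inequalities loses a factor of exactly 2 in the worst case [4]. We ask whether a factor of 2 still suffices when the knapsacks of different time steps share pages. We show that it does not, even offline.

### 1.1 Previous Work

For paging with uniform sizes and costs, the optimal randomized competitive ratio is the harmonic number $H_k$ [8, 9]. For generalized caching, [2] gives an $O(\log k)$-competitive fractional algorithm. Its rounding loses $O(1)$ in the bit and fault models and $O(\log k)$ in the general model. Adamaszek, Czumaj, Englert and Räcke [1] reduced the last loss to $O(1)$.

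Offline, the problem is closely related to *unsplittable flow cover on a path* (UFP-cover). There one selects a cheapest set of intervals, each with a size, so as to meet a demand at every point of a line. The algorithm of Bar-Noy et al. [3] shows that the KC relaxation has gap at most 4. Chakrabarty, Grant and Könemann [5] placed the gap of the related priority line cover problem between $3/2$ and 2. A recent preprint [11] obtains a factor of 2, from a stronger relaxation, when at most two sizes meet at any point.

Cheung and Shmoys [6] claimed a factor of 2 relative to the KC relaxation for the more general scheduling problem $1||\sum f_j$. Mestre and Verschae [10] showed that this analysis cannot give a factor below 4. The joint journal version [7] proves the factor 4 and leaves the gap undetermined. To our knowledge, the best lower bound on all of these KC gaps was the single-knapsack bound of 2 due to Carr, Fleischer, Leung and Phillips [4]. We know of no larger bound for online rounding.

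### 1.2 Results and techniques

**Theorem 1.** *In the general model, the KC relaxation of generalized caching has integrality gap at least $9/4-O(\log\log k/\log k)$. Two distinct page costs suffice.*

**Theorem 2.** *The KC relaxation of UFP-cover has integrality gap at least $9/4$, even with unit costs. The same bound holds for the relaxation of $1||\sum f_j$ in [7].*

Thus no other algorithm or analysis can recover the factor claimed in [6] relative to that relaxation. A rounding procedure that cannot see the future must lose more than $9/4$.

**Theorem 3.** *In the general model, for every sufficiently large $k$, no online rounding procedure has loss at most $2.6$ on all feasible online fractional solutions.*

Theorem 3 allows any randomized procedure, with unlimited computation and no obligation to preserve marginals. In particular, it covers the $\beta$-simulations with scaling factor $\gamma$ of [2, Definition 7]. Such a simulation turns a $c$-competitive fractional algorithm into a $\beta\gamma c$-competitive randomized algorithm [2, Observation 8].

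**Corollary 4.** *In the general model, for large $k$, a $\beta$-simulation that works for all feasible fractional solutions has $\beta\gamma>2.6$. The resulting guarantee $\beta\gamma c$ exceeds $2.6\,H_{\lfloor k\rfloor}$.*

These results limit the relaxation and its rounding. They are not lower bounds on the competitive ratio of the problem itself, and we do not claim that they are tight.

**The Offline Construction.** We start from the example of [4]. Take many pages of equal size, evicted fractionally to a total extent $\varphi$. Suppose that an integral solution evicts only $j$ of them, and consider a demand for space slightly larger than $j$ such pages. The integral solution misses this demand, while the fractional solution meets almost a $\varphi/j$ fraction of it. Adding much larger pages of total fractional mass $1-\varphi/j$ therefore forces the integral solution to evict one of them.

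We iterate this over nested levels of increasing size, with $\varphi=2/3$. At most one eviction on a level forces two on the next, two force one, and it takes three to force none. The average is at least $3/2$ evictions per level, against a fractional cost of $2/3$.

**The Online Construction.** Here the pages of a level are called back in random order, as in the paging lower bound of [8]. This forces further evictions, which come too late to help the next level. The rounding procedure must choose between paying early and paying late, and a potential function bounds all of its choices.

## 2 Preliminaries

We write $w(S)$ for the total size of a set $S$. As in [2], we charge for evictions rather than fetches. This changes the cost by at most a constant that depends on the set of pages.

### 2.1 The LP relaxation

There is a variable for each request. It represents the extent to which the requested page is evicted before its next request, and its cost is the cost of that page. At time $t$, let $p_t$ be the requested page and let $x_p$ be the current variable of page $p$. For every set $S\ni p_t$ of pages requested so far with $R=w(S)-k>0$, the LP requires
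$$\sum_{p\in S\setminus\{p_t\}}\min\{w_p,R\}\,x_p\ \ge\ R. \tag{1}$$

**Observation 5** ([2, Observation 2]). *It suffices to verify (1) for sets in which no page other than $p_t$ has value 1.*

*Proof.* Let $p\in S\setminus\{p_t\}$ have value 1. If $w_p\ge R$, then (1) holds. Otherwise, removing $p$ lowers the right side by $w_p$ and the left side by at least $w_p$, so any violation persists. □

An *online fractional solution* is revealed along with the requests. Its variables never decrease, and it satisfies every constraint seen so far. An *online rounding procedure* sees the requests and values so far, and serves the requests with an integral cache. It has *loss $\alpha$* if its expected cost is at most $\alpha$ times the fractional cost, plus a constant that depends only on $k$ and the set of pages.

### 2.2 A covering game

We describe both constructions in a simpler setting.

**Definition 6 (Scenario).** *Let $P$ be a set of pages with integer sizes. Each page is either* open *or* pinned*. A* scenario *is a finite sequence of operations that starts and ends with all pages pinned. An operation opens a set of pages, pins a set of pages, or makes a* check *with an integer demand $1\le D\le w(O)$, where $O$ is the set of open pages.*

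A *buyer* may buy an open page $p$ at cost $c_p$, and then *holds* it until it is pinned. At each check, the buyer must hold pages of total size at least $D$. If the scenario is random, an online buyer knows its distribution and sees the operations so far.

A value $\xi\in(0,1]$ is *feasible* if, at every check,
$$\xi\sum_{p\in O\setminus A}\min\{w_p,R\}\ \ge\ R\qquad\text{for all }A\subseteq O\text{ and }0<R\le D-w(A). \tag{2}$$
Its *fractional cost* is the sum of $\xi c_p$ over all openings of all pages $p$.

**Lemma 7.** *Consider a random scenario with finitely many outcomes. Suppose that in every outcome $\xi$ is feasible and has fractional cost $F>0$, and that every online buyer has expected cost at least $B$. Let $\alpha<B/F$ and $k\ge w(P)$. Then:*

1. *No online rounding procedure for cache size $k$ has loss $\alpha$.*
2. *If the scenario is deterministic, some caching instance with cache size $k$ has integrality gap greater than $\alpha$.*

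*The instances use the pages of $P$, with costs scaled by a common factor, and further pages of cost 1.*

*Proof.* For each demand $D$ that can occur, add a *filler* page of size $k-w(P)+D$ and cost 1. Choose an integer $K$ with $K\min_{p\in P}c_p\ge\sum_{p\in P}c_p$. Translate the operations into requests as follows.

- To open a set of pages, request each of them once, and give each new variable the value $\xi$.
- To pin a set of pages, issue no request.
- To make a check, run $K$ rounds. Each round requests all pinned pages and then the filler for $D$. The variable created by the last filler request gets the value 1.

All other variables are 0. The requests and values reveal nothing about later operations.

**Feasibility:** By Observation 5, we may assume that $S\setminus\{p_t\}$ contains no filler of value 1. Since $w(P)\le k$, the set $S$ must then contain the filler of a check in progress, and $p_t$ is that filler or a pinned page. With $A=O\setminus S$ we have $R=w(S)-k\le D-w(A)$. So (1) follows from (2).

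**Integral cost:** Given a caching algorithm, let a buyer buy an open page when the algorithm first evicts it after its opening request. Suppose that at the end of a check the buyer holds total size less than $D$. At each of the $K$ filler requests, pages of $P$ of total size at least $D$ were out of the cache. One of them was pinned, and so was requested and then evicted in that same round. These $K$ evictions pay for buying all open pages, which the buyer now does. We obtain an online buyer that pays no more than the algorithm.

Finally, multiply the costs in $P$ by $C$. If no outcome has more than $m$ checks, the fractional cost is at most $CF+m$, while the expected integral cost is at least $CB$. For large $C$ their ratio exceeds $\alpha$.

In a deterministic scenario the buyer knows the future, so this proves the second claim. For the first claim, repeat the scenario independently on the same pages until the additive constant is negligible. □

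### 2.3 Levels and tests

Fix an even integer $M\ge 6$ and an integer $L\ge3$, and let $Q=2M^2$. For $1\le\ell\le L$, *level $\ell$* consists of $M$ pages of size $Q^\ell$.

**Definition 8 (Test).** *Let $\ell\ge2$ and $j\in\{1,2,3\}$. A* $j$-test at level $\ell$ *is a check with demand $(j+1/M)\,Q^{\ell-1}$, made while all pages of lower levels are open and all pages of higher levels are pinned. For $\varphi\in(0,1]$, the test is* $\varphi$-admissible *if the number $r$ of open pages of level $\ell$ satisfies*
$$\frac rM+\frac1j\ \ge\ \frac1\varphi .$$

**Lemma 9.**

1. *A buyer that holds at most $j$ pages of level $\ell-1$ at a $j$-test at level $\ell$ must hold a page of level $\ell$.*
2. *If every check is a $\varphi$-admissible test, then $\xi=\varphi/(M-4)$ is feasible.*

*Proof.* Let $u=Q^{\ell-1}$. The levels below $\ell-1$ have total size at most $Mu/(Q-1)<u/M$. This gives the first claim.

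For the second, take $A$ and $R$ as in (2). Since $w(A)<D<(j+1)u<Q^\ell$, the set $A$ contains no page of level $\ell$ and at most $j\le3$ pages of level $\ell-1$. Each open page of level $\ell$ contributes $R$ to the sum in (2). As $R\le(j+1/M)u$, each remaining page of level $\ell-1$ contributes at least $R/(j+1/M)$. The sum divided by $R$ is therefore at least
$$r+\frac{M-3}{j+1/M}\ \ge\ r+\frac{M-4}{j}\ \ge\ (M-4)\Big(\frac rM+\frac1j\Big)\ \ge\ \frac1\xi .\qquad\square$$

## 3 Bounding the Integrality Gap

Let all pages have cost 1, let $\varphi=2/3$, and split every level into two halves. The scenario is Nest(1), defined recursively as follows. Tests are omitted at level 1.

**Nest($\ell$):**

1. Open the first half of level $\ell$, and make a 1-test.
2. Open the second half, and make a 2-test.
3. If $\ell<L$, run Nest($\ell+1$).
4. Pin the first half, and make a 1-test.
5. Pin the second half.

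Every test has $r/M+1/j=3/2$, so it is admissible. Each page is opened once, and Lemma 9 gives a feasible value of fractional cost
$$F=\frac{2L}{3}\cdot\frac{M}{M-4}.$$

**Lemma 10.** *Every buyer pays at least $B=3(L-2)/2$ on Nest(1).*

*Proof.* Let $n_\ell$ be the total number of pages of level $\ell$ that are bought. If $n_{\ell-1}\le1$, then by Lemma 9 the tests in steps 1 and 4 force a purchase from each half of level $\ell$, so $n_\ell\ge2$. If $n_{\ell-1}=2$, the test in step 2 forces $n_\ell\ge1$.

Define $U(0)=U(1)=3/2$, $U(2)=1$, and $U(n)=0$ for $n\ge3$. The quantity $n+U(n)$ is at least $3/2$ for all $n$, at least $5/2$ for $n\ge1$, and at least 3 for $n\ge2$. Hence, in every case,
$$n_\ell+U(n_\ell)\ \ge\ \tfrac32+U(n_{\ell-1}).$$
Summing over $\ell=2,\dots,L$ and using $0\le U\le3/2$ proves the lemma. □

We now prove Theorem 1.

*Proof.* (Theorem 1) We have
$$\frac BF=\frac94\Big(1-\frac2L\Big)\Big(1-\frac4M\Big). \tag{3}$$
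Take $L=M$. Then $w(P)=M^{O(M)}$, so we can choose $M=\Theta(\log k/\log\log k)$ with $w(P)\le k$.  Now apply Lemma 7. □

### 3.1 Flow cover and scheduling

In $1||\sum f_j$, job $i$ has a length $w_i$ and a nondecreasing cost function $f_i$ of its completion time. Let $T$ be the total length. The relaxation in [7] has variables $x_{it}\ge0$ for $1\le t\le T$ and minimizes $\sum_{i,t} f_i(t)x_{it}$. For every $t$ and every set $A$ of jobs with $R=T-t+1-w(A)>0$, it requires
$$\sum_{i\notin A}\min\{w_i,R\}\,y_{it}\ge R,\qquad\text{where } y_{it}=\sum_{t'\ge t}x_{it'}. \tag{4}$$
UFP-cover is known to be a special case of this problem (see [7]). We give the embedding in full in order to verify that it preserves our fractional solution.

*Proof.* (Theorem 2) Number the checks of Nest(1) by $s=1,\dots,m$, with demands $D_s$ and open sets $O_s$. Each page $p$ is open during an interval $[a_p,b_p]$ of checks. This is a unit-cost UFP-cover instance, and (2) includes all of its KC inequalities. Letting $L$ and $M$ grow in (3) proves the first claim.

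For the second claim, let $G=w(P)+1$. Create a job of length $w_p$ for each page $p$, and $m$ dummy jobs of length $G$. Define
$$\tau_s=sG+w(\{p:a_p\le s\})-D_s\quad(1\le s\le m),\qquad \tau_{m+1}=T.$$
These times are positive and strictly increasing.

Dummy job $s$ has deadline $\tau_s$ and is free until then. Job $p$ is free up to time $\tau_{a_p}$, and after that costs 1 up to its deadline $\tau_{b_p+1}$. Missing any deadline costs $LM$.

**Integral cost:** A schedule that misses a deadline pays at least $B$. In any other schedule, the jobs that complete after $\tau_s$ have total length at least
$$T-\tau_s=(m-s)G+w(\{p:a_p>s\})+D_s. \tag{5}$$
Apart from the jobs counted by the first two terms, only jobs of $O_s$ can complete after $\tau_s$, and each one that does so pays 1. The paying jobs therefore meet every check. By Lemma 10, the cost is at least $B$.

**Fractional solution:** Assign each dummy job to its deadline. For job $p$, put mass $1-\xi$ at $\tau_{a_p}$ and mass $\xi$ at its deadline. This solution costs $F$.

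By the argument of Observation 5, we may assume in (4) that $A$ contains all jobs with $y_{it}=1$. For $t\le\tau_1$ this leaves no constraint. For $\tau_s<t\le\tau_{s+1}$, the set $A$ contains all jobs counted by the first two terms of (5), so $R\le D_s-w(A\cap O_s)$. Every job in $O_s$ has $y_{it}=\xi$, and (4) follows from (2). □

## 4 A Lower Bound for Online Rounding

We use the same levels, with $\varphi=15/19$. Let $q$ be a large integer, and give the pages of level $\ell$ the cost $q^{L-\ell}$. To *test level $\ell$* is to make every $j$-test that is currently $\varphi$-admissible. The scenario is Block(1), and tests are again omitted at level 1.

**Block($\ell$):**

1. Open all pages of level $\ell$, and test level $\ell$.
2. If $\ell<L$, run Block($\ell+1$) $q$ times.
3. Pin the pages of level $\ell$ one by one, in a fresh uniformly random order. Test level $\ell$ after each of them.

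We call each execution a *block*, and the $q$ executions in its second step its *children*. The repetition ensures that few children are interrupted by a purchase at the level of their parent.

There are $q^{\ell-1}$ blocks at level $\ell$, so Lemma 9 gives the fractional cost
$$F=q^{L-1}L\varphi\cdot\frac{M}{M-4}. \tag{6}$$
A $j$-test is made exactly when $r\ge\theta_jM$, where $\theta_j=1/\varphi-1/j$. Thus
$$\theta_1=\frac4{15},\qquad\theta_2=\frac{23}{30},\qquad\theta_3=\frac{14}{15}.$$

**Basic definitions.** Fix an online buyer. For a block at level $\ell\ge2$, we define:

- $j$, the number of pages of level $\ell-1$ held when the block starts;
- $n$, the number of pages of level $\ell$ held when step 3 starts;
- $N$, the total number of pages of level $\ell$ bought during the block.

The block is *disturbed* if a page of level $\ell-1$ is bought during it. Let $\lambda=2.055$, and define the nonincreasing potential
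$$V(0)=V(1)=\lambda,\qquad V(2)=1.26,\qquad V(3)=1,\qquad V(n)=0\ \text{ for } n\ge4 .$$

**Lemma 11.** *If $M$ is larger than an absolute constant, every block at a level $\ell\ge2$ satisfies*
$$\mathbb E\big[N+V(n)-V(j)\big]\ \ge\ \lambda-M\cdot\Pr[\text{the block is disturbed}].$$

We first derive the theorem from this lemma.

*Proof.* (Theorem 3) Let $\nu_\ell$, $v_\ell$ and $v'_\ell$ be the expectations of $N$, $V(n)$ and $V(j)$, averaged over the blocks of level $\ell$.

No page of a block's own level is pinned while its children run. This has two consequences. First, at most $M$ of its $q$ children are disturbed, so Lemma 11 gives
$$\nu_\ell+v_\ell-v'_\ell\ \ge\ \lambda-M^2/q .$$
Second, the value $j$ of each child is at most the value $n$ of its parent. Hence $v'_{\ell+1}\ge v_\ell$ for $2\le \ell<L$.

Summing over the levels and using $0\le V\le\lambda$, we find that the expected cost of the buyer is at least
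$$q^{L-1}\sum_{\ell=2}^L\nu_\ell\ \ge\ q^{L-1}\Big((L-1)\big(\lambda-M^2/q\big)-\lambda\Big).$$
Take $L=M$ and $q=M^3$. By (6), the ratio of this bound to $F$ tends to
$$\lambda/\varphi=2.055\cdot\frac{19}{15}=2.603$$
as $M$ grows. Fix an $M$ for which the ratio exceeds $2.6$. Lemma 7 then applies to every $k\ge w(P)$. □

### 4.1 The cost of one block

We begin with the purchases forced by the random order. For $n\ge1$ and $0<\theta<1$, let
$$I_n(\theta)=\int_\theta^1\Big((1-s)^n+ns(1-s)^{n-1}\Big)\frac{ds}{s}.$$

**Claim 12.** *Fix $n\ge1$ and $\theta\in(0,1)$. Suppose that $M$ open pages are pinned in uniformly random order. An online buyer initially holds $n$ of them, and must hold at least one whenever at least $\theta M$ are open. Then its expected number of further purchases is at least $I_n(\theta)-o(1)$ as $M\to\infty$.*

*Proof.* We may assume that the buyer is *lazy*: it buys only when it must hold a page and holds none, and then it buys one page. Indeed, a lazy buyer can simulate any other buyer and, when forced, take a page that the other currently holds. It makes no more purchases than the buyer it simulates.

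Let $r_0=\lceil\theta M\rceil$, and consider the moment when $r>r_0$ pages are open. If at most one of the $n$ initial pages is still open, the lazy buyer holds exactly one page. This page is pinned next with probability $1/r$, which forces a purchase. The expected number of purchases is therefore at least
$$\sum_{r=r_0+1}^{M}\frac1r\,\Pr[\text{at most one initial page is among the last }r].$$
For fixed $n$, the probability equals $(1-s)^n+ns(1-s)^{n-1}+O(1/M)$ with $s=r/M$. So the sum is a Riemann sum for $I_n(\theta)$, up to an error of $o(1)$. □

Direct integration gives
$$\begin{aligned}
I_1(\theta)&=-\ln\theta,\\
I_2(\theta)&=-\ln\theta-\tfrac12(1-\theta^2),\\
I_3(\theta)&=-\ln\theta-\tfrac32(1-\theta^2)+\tfrac23(1-\theta^3),\\
I_4(\theta)&=-\ln\theta-3(1-\theta^2)+\tfrac83(1-\theta^3)-\tfrac34(1-\theta^4).
\end{aligned}$$
In particular,
$$\begin{gathered}
I_1(\theta_1)>1.321,\quad I_2(\theta_1)>0.857,\quad I_3(\theta_1)>0.582,\quad I_4(\theta_1)>0.404,\\
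I_1(\theta_2)>0.265,\quad I_2(\theta_2)>0.059 .
\end{gathered} \tag{7}$$
These inequalities are strict. We take $M$ large enough that the six numbers remain lower bounds after subtracting the error in Claim 12.

*Proof.* (Lemma 11) Condition on the history before the block, which fixes $j$.

**Removing disturbances:** Modify the buyer so that, once the block is disturbed, it buys all open pages of level $\ell$. This raises $N$ by at most $M$, does so only in a disturbed block, and cannot raise $V(n)$. It therefore suffices to show that the modified buyer satisfies
$$\mathbb E[N+V(n)]\ \ge\ \lambda+V(j). \tag{8}$$

Suppose that $j\le3$, and let $\theta=\theta_{\max\{j,1\}}$. Whenever level $\ell$ is tested with at least $\theta M$ open pages, the modified buyer holds one of them. Before a disturbance this follows from Lemma 9, and afterwards it follows from the modification. In particular, $n\ge1$, because $\theta<1$.

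**Checking the potential:** Condition further on the history before step 3. This fixes $n$, while the order in step 3 is still uniform. The table lists lower bounds on the conditional expectation of $N+V(n)$. Starred entries use Claim 12 and (7). The other entries use only $N\ge n$, and a dash marks an impossible case.

| | $n=0$ | $n=1$ | $n=2$ | $n=3$ | $n=4$ | $n\ge5$ | $\lambda+V(j)$ |
|---|---|---|---|---|---|---|---|
| $j\le1$ | – | $4.376^*$ | $4.117^*$ | $4.582^*$ | $4.404^*$ | $5$ | $4.110$ |
| $j=2$ | – | $3.320^*$ | $3.319^*$ | $4$ | $4$ | $5$ | $3.315$ |
| $j=3$ | – | $3.055$ | $3.26$ | $4$ | $4$ | $5$ | $3.055$ |
| $j\ge4$ | $2.055$ | $3.055$ | $3.26$ | $4$ | $4$ | $5$ | $2.055$ |

Every entry is at least the last entry of its row, which proves (8). □

### 4.2 The two-step framework

*Proof.* (Corollary 4) A $\beta$-simulation maintains a distribution on valid caches in which page $p$ is absent with probability $\min\{\gamma x_p,1\}$. It pays at most $\beta$ times the cost-weighted movement of these probabilities. Both sides are charged for fetches as well as evictions, which doubles each of them up to an additive constant. The simulation is thus an online rounding procedure with loss $\beta\gamma$, and Theorem 3 gives $\beta\gamma>2.6$.

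It remains to see that $c\ge H_h$ for $h=\lfloor k\rfloor$, which is the usual paging argument. Take $h+1$ pages of size $k/h$ and cost 1, and request them independently and uniformly. Once all have appeared, constraint (1) for the set of all pages says that their current values sum to at least 1. A fractional algorithm therefore pays at least $1/(h+1)$ per request in expectation. In the long run, the offline optimum pays at most once per $(h+1)H_h$ requests. □

## 5 Concluding Remarks

In the general model, the integrality gap of the KC relaxation now lies between $9/4$ and 4. The best loss of online rounding lies between $2.6$ and the constant of [1]. We have not determined either value, and the question in [7] of whether the gap is below 4 remains open.

Our reduction uses large fillers of negligible cost, so it does not apply to the bit model or the fault model. We do not know whether the gap exceeds 2 in either of them.
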